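\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\X}{\boldsymbol{X}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the convergence rates for the kernel estimator of a conditional covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random vector $\X\in\R^p$ and a real response $Y$. Loubes, Marteau and Sol\'is bounded the quadratic risk of a leave-one-out kernel estimator of the entries of $\Cov(\E[\X|Y])$ under H\"older smoothness $\beta$. We prove the sharper bound $C(h^{2\beta}+(nh)^{-2}+n^{-1})$ by a smooth cutoff and a count of the neighbours of one observation. No U-statistics or empirical processes are needed. Like the original argument, this bound requires that the smoothing windows stay inside the support of $Y$. Our proof also treats windows cut by an endpoint, for the usual kernels, with $\min(\beta,2)$ in place of $\beta$. An example shows that this loss is real, so the original statement needs a convention at the endpoints.
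\end{abstract}
\end{frontmatter}

\section{Introduction}

In a regression of $Y\in\R$ on many inputs $\X\in\R^p$, one hopes that a few linear combinations of the inputs carry all the information. The model of \citet{li} expresses this as
\[
Y=\varphi(\nu_1^\top\X,\dots,\nu_k^\top\X,\varepsilon),\qquad k\ll p.
\]
Sliced inverse regression looks for the directions $\nu_1,\dots,\nu_k$ through the spectrum of
\[
\Sigma=\Cov(\E[\X|Y])=(\sigma_{ij})_{p\times p}.
\]

Kernel methods for this matrix have a long history. \citet{zf} studied the asymptotic distribution of a kernel estimator of $\Sigma$, and \citet{ds} did the same for Pearson's correlation ratio. \citet{lms}, hereafter LMS, turned to the mean squared error. Their main result, Theorem~1, states that a leave-one-out estimator with bandwidth $h$ satisfies
\begin{equation}\label{eq:lms}
\sup_{\mathcal F}\E(\hat\sigma_{ij}-\sigma_{ij})^2\le C_1h^{2\beta}+\frac{C_2\log^4n}{n^2h^4}+\frac{C_3}{n}
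\end{equation}
over a H\"older class $\mathcal F$ of smoothness $\beta$. \citet{solis} applied it to Sobol indices. Seeking adaptivity and a shorter proof, \citet{cct} changed to a warped wavelet estimator. \citet{dv} and \citet{dh} also use other estimators, based on mirror-type kernels and on cross-fitting respectively.

The only earlier argument for \eqref{eq:lms} that we know is the one in LMS. It splits the estimator into five terms and applies the variance decomposition of U-statistics to two of them. It also imports two uniform convergence theorems for kernel estimators.

Our proof leaves the estimator in one piece. Outside an event of negligible probability, $\hat\sigma_{ij}$ is the average of one fixed smooth function evaluated at $n$ local means. An observation enters about $nh$ of these means and moves each by $O(1/(nh))$. It therefore moves the average by $O(1/n)$, and the Efron--Stein inequality gives a variance of order $1/n$. Taylor's formula gives the bias.

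These tools are not new. The closest method is that of \citet{moon}, who bound the variance of leave-one-out kernel estimators of divergences by the Efron--Stein inequality and their bias by Taylor expansion. Related arguments appear in \citet{sp} and \citet{kan}. The variance theorem of \citet{moon} assumes a globally Lipschitz function, which the ratio in $\hat\sigma_{ij}$ is not. We remove that obstacle by a standard smooth cutoff, and we prove the variance bound directly.

One point in the statement needs care. LMS assume that the density of $Y$ has compact support and is bounded below on it, so the density jumps at the endpoints. Yet their Taylor expansions integrate the kernel over its whole window, as if there were no endpoints. We prove their theorem for every $\beta$ and every admissible kernel when the windows are complete in this sense. For the uncorrected estimator on an interval, we prove it for $\beta\le2$ under a condition met by all the kernels they list. We show that it is false there if either restriction is dropped.

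Section~\ref{sec:method} defines the estimator. Section~\ref{sec:main} gives the assumptions and the risk bounds, first for the entries and then for the matrix. Section~\ref{sec:ends} presents the counterexamples and Section~\ref{sec:conc} concludes. The proofs are in Section~\ref{sec:app}.

\section{Methodology for the kernel estimator}\label{sec:method}

We observe independent copies $(\X_k,Y_k)$, $k=1,\dots,n$, of $(\X,Y)$, and write $\X_k=(X_{1k},\dots,X_{pk})$. As in LMS, $\E\X=0$. Let $f_i$ be the density of $(X_i,Y)$ and put
\[
f_Y(y)=\int f_i(x,y)\,dx,\qquad g_i(y)=\int xf_i(x,y)\,dx,\qquad R_i=\frac{g_i}{f_Y}.
\]
Then $\sigma_{ij}=\E[R_i(Y)R_j(Y)]$.

For a bandwidth $h>0$, define the weights
\[
w(y,t)=\frac1hK_y\Big(\frac{t-y}{h}\Big).
\]
In LMS, $K_y$ is one symmetric kernel $K$. The subscript lets us cover boundary kernels in the same proof. Given a truncation level $b>0$, the estimator is
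\begin{equation}\label{eq:est}
\hat\sigma_{ij}=\frac1n\sum_{k=1}^n\frac{\hat g_i(Y_k)\,\hat g_j(Y_k)}{\max\{\hat f_Y(Y_k),b\}^2},
\end{equation}
where the three kernel estimators are the coordinates of the local mean
\[
S_k=\big(\hat g_i(Y_k),\hat g_j(Y_k),\hat f_Y(Y_k)\big)=\frac1{n-1}\sum_{l\ne k}W_l\,w(Y_k,Y_l),
\]
with $W_l=(X_{il},X_{jl},1)$. The indices $i,j$ are fixed and may be equal.

The deterministic counterparts of $S_k$ and $\hat\sigma_{ij}$ are
\[
\bar S(y)=\big(\bar g_i(y),\bar g_j(y),\bar f(y)\big)=\E[W_1w(y,Y_1)],\qquad \bar\sigma_{ij}=\E\,\Phi(\bar S(Y)),
\]
where $\Phi(u,v,z)=uv/z^2$.

\section{Main theoretical results}\label{sec:main}

\subsection{Assumptions}

Fix $\beta>0$, let $s$ be the largest integer not exceeding $\beta$, and let $T$ be a compact interval.

\begin{defn}
The class $\mathcal H(\beta,L)$ consists of the $s$ times differentiable functions $\phi:T\to\R$ with $|\phi^{(s)}(y)-\phi^{(s)}(t)|\le L|y-t|^{\beta-s}$ for all $y\ne t$.
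\end{defn}

\begin{assumption}\label{a:f}
Each $f_i$ vanishes outside $[-M,M]\times T$, and $f_i(x,\cdot)\in\mathcal H(\beta,L)$ for every $x$. Moreover, $f_Y\ge\eta>0$ on $T$.
\end{assumption}

\begin{assumption}\label{a:K}
The kernel $K$ is bounded, symmetric and zero outside $[-1,1]$. It has order $s$, that is, $\int KP=P(0)$ for every polynomial $P$ of degree at most $s$.
\end{assumption}

\begin{assumption}\label{a:hb}
The sequences $h=h_n$ and $b=b_n$ tend to zero. For some $\gamma<1$ and $A<\infty$, we have $h\ge n^{-\gamma}$ and $b\ge n^{-A}$ for large $n$.
\end{assumption}

We write $\mathcal F$ for the class of laws satisfying Assumption~\ref{a:f}. The positive constants $C$ and $c$ may change from line to line. They, and the meaning of ``$n$ large'', depend only on $\beta,L,M,T,\eta$, the kernels and the two sequences. They do not depend on $n,p,i,j$ or the law in $\mathcal F$.

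\begin{rem}
These assumptions are those of LMS or weaker. Their fourth moment condition follows from their standing assumption of compact support. The bound $M$ has to be common to the class, since multiplying $\X$ by $\lambda\ge1$ preserves the other conditions and multiplies the risk by $\lambda^4$. They take $h\asymp n^{-c_1}$ and $b\asymp n^{-c_2}$ with $0<c_1/\beta<c_2<1/2-c_1$, a special case of Assumption~\ref{a:hb}.
\end{rem}

Call the window at $y$ \emph{complete} if $y+hu\in T$ whenever $K_y(u)\ne0$. We work in either of two settings.

\begin{description}
\item[(C) Complete windows.] This is what the uniform bias bounds in Lemmas~3 and~5 of LMS presuppose. It holds with $K_y=K$ in the periodic model. There $T$ is a circle, the H\"older condition applies to periodic extensions, and $t-y$ is taken modulo the period.

It also holds on an interval with one-sided kernels at the ends, a classical device \citep{gm,bek}. Let $K_+$ be the polynomial on $[0,1]$ that represents $P\mapsto P(0)$ on the polynomials of degree at most $s$ in $L^2[0,1]$, extended by zero. Take $K_y=K_+$ within distance $h$ of the left endpoint, its reflection within distance $h$ of the right endpoint, and $K$ elsewhere.

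\item[(I) An interval with no correction.] Here $K_y=K$ for all $y$, and we require
\begin{equation}\label{eq:kappa}
\kappa(t):=\int_{-1}^tK(u)\,du>0\qquad\text{for }0\le t\le1.
\end{equation}
Since $\kappa(0)=1/2$ and $\kappa(1)=1$, this holds if $K\ge0$. It also holds if $K$ changes sign once on $[0,1]$, from positive to negative. This covers the five kernels in Table~1 of LMS.
\end{description}

\subsection{Rate of convergence for the entries}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:f}--\ref{a:hb} hold. Put $\beta_*=\beta$ in setting {\rm(C)} and $\beta_*=\min(\beta,2)$ in setting {\rm(I)}. Then, for $n$ large,
\[
\sup_{\mathcal F}\E(\hat\sigma_{ij}-\sigma_{ij})^2\le C\Big(h^{2\beta_*}+\frac1{n^2h^2}+\frac1n\Big).
\]
\end{thm}

Smaller values of $n$ can be absorbed into $C$, because $|\hat\sigma_{ij}|\le C(hb)^{-2}$ and $|\sigma_{ij}|\le M^2$. The three assertions of Theorem~1 of LMS follow by substitution.

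\begin{cor}\label{cor}
In setting {\rm(C)} with any $\beta>0$, and in setting {\rm(I)} with $\beta\le2$, the bound \eqref{eq:lms} holds. Moreover, for $n$ large:
\begin{itemize}
\item if $\beta\ge2$ and $n^{-1/4}\le h\le n^{-1/(2\beta)}$, the maximal risk is at most $C/n$;
\item if $\beta<2$ and $h=n^{-1/(\beta+2)}$, it is at most
\[
Cn^{-2\beta/(\beta+2)}\le\Big(\frac{\log^2n}{n}\Big)^{2\beta/(\beta+2)}.
\]
\end{itemize}
\end{cor}

Theorem~\ref{thm:main} gives more than this. In both settings the risk is $O(1/n)$ as soon as $\beta\ge1$ and $n^{-1/2}\le h\le n^{-1/(2\beta_*)}$. In setting (I) with $\beta>2$, the bound \eqref{eq:lms} still holds whenever $h=O(n^{-1/4})$. In particular, the bandwidth $h\asymp n^{-1/4}$ recommended by LMS attains the parametric rate for every $\beta\ge2$ with no boundary correction.

\subsection{Estimation of the whole matrix}

The matrix result of LMS follows from the entrywise bound by their own argument, which uses the banding of \citet{bl}. Let $\hat\Sigma_m$ have entries $\hat\sigma_{ij}$ for $|i-j|\le m$ and zero elsewhere. Let $\|\cdot\|_F$ be the Frobenius norm.

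\begin{thm}\label{thm:matrix}
Suppose that $|\sigma_{ij}|\le M_1|i-j|^{-\alpha-1}$ for $i\ne j$, with $\alpha>0$. Let $r\in(0,1]$ bound the risk of every entry, and take $m=\min\{p,\lceil r^{-1/(2\alpha+2)}\rceil\}$. Then
\[
\frac1p\E\|\hat\Sigma_m-\Sigma\|_F^2\le C(\alpha,M_1)\min\big\{r^{(2\alpha+1)/(2\alpha+2)},\,pr\big\}.
\]
\end{thm}

\section{The effect of the endpoints}\label{sec:ends}

Neither restriction in setting (I) can be dropped. The next result is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop}
Let $p=1$, $T=[-1,1]$, $K_y=K$, and $f_1(x,y)=(1+xy)/4$ on $[-1,1]^2$. This law is centred and satisfies Assumption~\ref{a:f} for every $\beta\ge1$.
\begin{enumerate}
\item[(a)] Let $2<\beta<4$, $h=n^{-1/(2\beta)}$ and $b=n^{-1/4}$. Let $K(u)=\frac{15}{32}(1-u^2)(3-7u^2)$ on $[-1,1]$, the fourth-order Epanechnikov kernel. Then, for $n$ large,
\[
\E(\hat\sigma_{11}-\sigma_{11})^2\ge ch^4=cn^{-2/\beta}.
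\]
\item[(b)] Let $1\le\beta<2$, $h=n^{-c_1}$ and $b=n^{-c_2}$ with $0<c_1/\beta<c_2<1/2-c_1$. Let $K$ be any continuous symmetric kernel on $[-1,1]$ with integral one and $\kappa(1/2)<0$. Then $\E\hat\sigma_{11}\to\infty$.
\end{enumerate}
\end{prop}

Both examples meet the hypotheses printed in LMS. In (a), the right side of \eqref{eq:lms} is $O(1/n)$, which is of smaller order than $n^{-2/\beta}$.

\section{Conclusion}\label{sec:conc}

Each term in Theorem~\ref{thm:main} has one source. The term $1/n$ comes from the influence of a single observation, $(nh)^{-2}$ from the curvature of the ratio, and $h^{2\beta_*}$ from smoothing. The truncation $b$ acts only on an event of negligible probability, so its exact order does not matter. Since the kernel estimators are needed only at the sample points, no uniform convergence theorem is used and no logarithm appears.

\section{Appendix}\label{sec:app}

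\subsection{Technical lemmas}

We use two textbook inequalities.

\paragraph{Efron--Stein inequality} Let $U$ be a square integrable function of independent variables $Z_1,\dots,Z_n$. For each $l$, let $U^{(l)}$ be any square integrable function of the variables other than $Z_l$. Then
\[
\Var U\le\sum_{l=1}^n\E(U-U^{(l)})^2.
\]
See \citet{es} and, for this form, \citet[Theorem~3.1]{blm}.

\paragraph{Bernstein's inequality} Let $\bar\xi$ be the average of $N$ independent copies of $\xi$, where $|\xi|\le D$ and $\E\xi^2\le v$. Then, for $t>0$,
\[
\P(|\bar\xi-\E\xi|>t)\le2\exp\Big(-\frac{Nt^2}{2v+2Dt/3}\Big).
\]
See \citet[Sections~2.7 and~2.8]{blm}.

\medskip
Both lemmas below hold under the hypotheses of Theorem~\ref{thm:main}, for $n$ large. The first is deterministic.

\begin{lem}\label{lem:det}
There are constants $B,\delta>0$ such that $f_Y\le B$, $|\bar S|\le B$ and $\bar f\ge2\delta$ on $T$. Moreover, $|\bar\sigma_{ij}-\sigma_{ij}|\le Ch^{\beta_*}$.
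\end{lem}

The weight $w(y,t)$ vanishes for $|t-y|>h$. The bound $f_Y\le B$ therefore gives, for all $y\in T$,
\begin{equation}\label{eq:mom}
|W_1w(y,Y_1)|\le C/h,\qquad\E|W_1w(y,Y_1)|^2\le C/h.
\end{equation}

\begin{lem}\label{lem:smooth}
Let $\Psi:\R^3\to\R$ be a smooth function with compact support, and put $U=n^{-1}\sum_{k=1}^n\Psi(S_k)$. Then, with $C$ depending also on $\Psi$,
\[
|\E U-\E\Psi(\bar S(Y))|\le\frac C{nh},\qquad\Var U\le\frac Cn.
\]
\end{lem}

\subsection{Proofs of the theorems and lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the compact set
\[
Q=\{(u,v,z):|(u,v,z)|\le B+\delta,\ z\ge\delta\}.
\]
Multiply $\Phi$ by a smooth function that equals one on $Q$ and has compact support in $\{z>0\}$. The product $\Psi$ depends only on $B$ and $\delta$. Let $U$ be as in Lemma~\ref{lem:smooth}. Since $\bar S$ takes its values in $Q$, we have $\E\Psi(\bar S(Y))=\bar\sigma_{ij}$.

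Take $n$ so large that $b\le\delta$. If $|S_k-\bar S(Y_k)|\le\delta$ for all $k$, then every $S_k$ lies in $Q$, the truncation in \eqref{eq:est} is inactive, and $\hat\sigma_{ij}=U$. Given $Y_k$, the vector $S_k$ is an average of $n-1$ i.i.d.\ vectors with mean $\bar S(Y_k)$ that satisfy \eqref{eq:mom}. Bernstein's inequality for each of the three coordinates, with a union bound over $k$, yields
\[
\P(\hat\sigma_{ij}\ne U)\le6ne^{-cnh}.
\]
We always have $|\hat\sigma_{ij}-U|\le C(hb)^{-2}$. By Assumption~\ref{a:hb},
\[
\E(\hat\sigma_{ij}-U)^2\le Cn^{1+4\gamma+4A}\exp(-cn^{1-\gamma})\le C/n.
\]
Together with Lemma~\ref{lem:smooth}, this gives
\begin{equation}\label{eq:stoch}
\E(\hat\sigma_{ij}-\bar\sigma_{ij})^2\le C\Big(\frac1{n^2h^2}+\frac1n\Big).
\end{equation}
The bound $|\bar\sigma_{ij}-\sigma_{ij}|\le Ch^{\beta_*}$ of Lemma~\ref{lem:det} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
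Put $m_0=r^{-1/(2\alpha+2)}\ge1$. In each row, the retained entries contribute at most $(2m+1)r\le6r\min(p,m_0)$. If $m=p$, nothing is discarded. Otherwise $m_0\le m<p$, and the discarded entries contribute at most
\[
2M_1^2\sum_{d>m}d^{-2\alpha-2}\le Cm_0^{-2\alpha-1}=Cr\min(p,m_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\emph{Step 1: regularity of $f_Y$ and $g_i$.} Let $\phi\in\mathcal H(\beta,L)$, and let $P$ be its Taylor polynomial of degree $s$ at a point of $T$. The derivatives of $\phi-P$ up to order $s$ are bounded by $C$. All norms on the polynomials of degree at most $s$ are equivalent, so
\[
\max_{0\le q\le s}\|\phi^{(q)}\|_\infty\le C\Big(1+\int_T|\phi|\Big).
\]
For $\phi=f_i(x,\cdot)$, the right side has integral at most $C$ over $|x|\le M$. We may thus differentiate under the integrals defining $f_Y$ and $g_i$. Both functions lie in $\mathcal H(\beta,C)$, and their derivatives of orders $0,\dots,s$ are bounded by $C$. In particular they are H\"older with exponent $a=\min(\beta,1)$ and constant $C$. Since $\int_T|w(y,t)|\,dt\le C$, the vector $\bar S$ is bounded too.

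\emph{Step 2: the denominator.} By Step 1, uniformly in $y$,
\[
\bar f(y)=f_Y(y)\int_Tw(y,t)\,dt+O(h^a).
\]
The integral equals one for a complete window. In setting (I), at distance $d<h$ from an endpoint, it equals $\kappa(d/h)\ge\min_{[0,1]}\kappa>0$. As $f_Y\ge\eta$, there is a $\delta>0$ with $\bar f\ge2\delta$ for $n$ large.

\emph{Step 3: the ratio.} Fix $y$ and put $\phi=g_i-R_i(y)f_Y$, so that $\phi(y)=0$. Since $|R_i|\le M$, the function $\phi$ has the regularity found in Step 1. With $\bar R_i=\bar g_i/\bar f$,
\[
\bar R_i(y)-R_i(y)=\frac1{\bar f(y)}\int_Tw(y,t)\phi(t)\,dt.
\]
For a complete window, the integral is $\int K_y(u)\phi(y+hu)\,du$. The Taylor polynomial of $\phi$ at $y$ contributes $\phi(y)=0$, and the remainder is $O(h^\beta)$. For an incomplete window, the integral is $O(h^a)$, again because $\phi(y)=0$. The window at $Y$ is incomplete only in setting (I), and then with probability at most $2Bh$. As $\min(\beta,1+a)=\min(\beta,2)$, in both settings
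\[
\E|\bar R_i(Y)-R_i(Y)|\le Ch^{\beta_*}.
\]
The same holds for $j$. All four ratios are bounded, so
\[
|\bar\sigma_{ij}-\sigma_{ij}|\le\E\big|\bar R_i(Y)\bar R_j(Y)-R_i(Y)R_j(Y)\big|\le Ch^{\beta_*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
\emph{Step 1: the mean.} Put $\Delta=S_1-\bar S(Y_1)$. By independence and \eqref{eq:mom},
\begin{equation}\label{eq:delta}
\E[\Delta\mid Y_1]=0,\qquad\E[|\Delta|^2\mid Y_1]\le\frac C{nh}.
\end{equation}
By symmetry, $\E U=\E\Psi(S_1)$. The first claim follows on taking expectations in
\[
\Psi(S_1)=\Psi(\bar S(Y_1))+\nabla\Psi(\bar S(Y_1))\cdot\Delta+O(|\Delta|^2).
\]

\emph{Step 2: the variance.} Erase the first observation wherever it occurs:
\[
U^{(1)}=\frac1n\sum_{k=2}^n\Psi\Big(S_k-\frac{W_1w(Y_k,Y_1)}{n-1}\Big).
\]
This is a function of the other observations only. Let $N$ be the number of $k\ge2$ with $|Y_k-Y_1|\le h$. We have removed one bounded summand and moved at most $N$ arguments, each by at most $C/(nh)$. Since $\Psi$ is Lipschitz,
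\[
|U-U^{(1)}|\le\frac Cn\Big(1+\frac N{nh}\Big).
\]
Given $Y_1$, the variable $N$ is binomial with mean at most $2Bnh$. As $nh\ge1$, this gives $\E N^2\le C(nh)^2$, and hence $\E(U-U^{(1)})^2\le C/n^2$. The same bound holds for each of the $n$ observations. The Efron--Stein inequality gives $\Var U\le C/n$.
\end{proof}

\subsection{Verification of the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop}]
Here $f_Y=1/2$, $g_1(y)=y/6$ and $R_1(y)=y/3$. Smoothing leaves $f_Y$ and $g_1$ unchanged for $|y|\le1-h$. Put $\mu(t)=\int_t^1uK(u)\,du$. For $y=1-th$ with $0\le t\le1$,
\begin{equation}\label{eq:edge}
\bar f(y)=\frac{\kappa(t)}2,\qquad\bar g_1(y)=\frac{y\kappa(t)-h\mu(t)}6.
\end{equation}
The left endpoint is symmetric.

(a) This kernel has order three and satisfies \eqref{eq:kappa}. Integrating $\bar R_1^2-R_1^2$ over the two end strips gives
\[
\bar\sigma_{11}-\sigma_{11}=-\frac{2h^2}9\int_0^1\frac{\mu}{\kappa}+O(h^3).
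\]
We check that the integral is positive. Direct integration gives
\[
\mu(t)=\tfrac5{64}(1-t^2)^2(1-7t^2),\qquad\int_0^1\mu=0.
\]
At $t_0=1/\sqrt7$ we have $\kappa(t_0)=\frac12+\frac{67}{56\sqrt7}<1$. The function $\kappa$ increases on $[0,\sqrt{3/7}]$ and then decreases to $1$. So on $(0,1)$, both $\mu(t)$ and $1/\kappa(t)-1/\kappa(t_0)$ have the sign of $t_0-t$. Therefore
\[
\int_0^1\frac\mu\kappa=\int_0^1\mu(t)\Big(\frac1{\kappa(t)}-\frac1{\kappa(t_0)}\Big)dt>0.
\]
Thus $|\bar\sigma_{11}-\sigma_{11}|\ge ch^2$. By \eqref{eq:stoch}, the $L^2$ norm of $\hat\sigma_{11}-\bar\sigma_{11}$ is $O(n^{-1/2})=o(h^2)$. The triangle inequality proves the claim.

(b) By \eqref{eq:edge} and the continuity of $\kappa$, both $\bar f$ and $\bar g_1$ are below a negative constant on an interval of length $ch$. Condition on $Y_1$ lying in this interval. The bound \eqref{eq:delta} does not use \eqref{eq:kappa}. By Chebyshev's inequality, for $n$ large, the event $\{\hat f_Y(Y_1)<0,\ |\hat g_1(Y_1)|\ge c\}$ therefore has conditional probability at least $1/2$. On this event the first summand of \eqref{eq:est} is at least $c^2/b^2$. The summands are nonnegative and identically distributed, so
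\[
\E\hat\sigma_{11}\ge ch/b^2=cn^{2c_2-c_1}.
\]
This tends to infinity because $c_2>c_1/\beta>c_1/2$.
\end{proof}

\end{document}
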